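# Sensitivity curves for ordinal outcomes: monotonicity, sign reversals and grid design

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an ordinal outcome, the relative treatment effect is the probability of benefit minus the probability of harm. He and Li (2026) identify it through a copula and judge robustness by plotting it over a grid of values of Kendall's $\tau$. We study the possible shapes of the population curve on $0\le\tau\le1$. Under a proportional odds model whose treatment effect has one sign, the Gaussian and Gumbel curves are monotone and never change sign. For the Gaussian family we characterize all link functions with this property. If the effect may change sign with the covariates, the Gaussian curve of a three-level probit model can change sign at any prescribed points with $\sum_j(1-\tau_j)^2<\infty$, and this condition is necessary. With a fixed number $L\ge3$ of levels and unrestricted conditional margins, the largest number of sign reversals of size $\epsilon$ of a Gaussian curve is asymptotic to $(2/\pi^2)\log^2(1/\epsilon)$ as $\epsilon\to0$. So is the size of the smallest grid that determines every such curve to within $\epsilon$, whereas an equally spaced grid needs order $1/\epsilon$ points. We also solve both problems asymptotically when $\tau$ is bounded away from one and when the number of levels is unrestricted.

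**Keywords:** Causal inference; Copula; Kendall's tau; Ordinal outcomes; Sensitivity analysis.

## 1 Introduction

When an outcome is recorded on an ordered scale, a natural summary of a treatment is the proportion of individuals it helps minus the proportion it harms. This relative treatment effect, $\xi$, requires no numerical scores for the levels. It does depend on the joint law of the potential outcomes, and it can disagree in sign with a comparison of independent treated and control units (Hand, 1992).

Sharp bounds on $\xi$ and related estimands are known (Huang et al., 2017; Lu et al., 2018, 2020), but they are often wide. He and Li (2026) instead join the conditional margins with a parametric copula and report a sensitivity curve $\xi(\tau)$ indexed by Kendall's $\tau$. Dey and Dasgupta (2026) vary an association parameter in a Bayesian analysis. He and Li regard a finding as robust when the curve and its confidence band stay on one side of zero, over a grid, for both the Gaussian and the Gumbel family. The value of this check depends on whether the curve could have crossed zero, and on how much a grid can miss.

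In this paper, we answer both questions for the Gaussian family, and the first for the Gumbel family under proportional odds. Under the outcome model used by He and Li, neither curve can cross zero. Without that model, almost any sign pattern is possible for a Gaussian curve, and we say exactly which. We then find, with exact leading constants, how many reversals of a given size can occur and how many grid points determine the curve. The upper bounds improve exponentially on equal spacing over $[0,1]$. The lower bounds come from explicit trial populations and show that no grid does asymptotically better. All results concern population curves.

Two recent papers are closest to ours. Loginov (2026) bounds the worst-case error of assuming independence for a general function of two ordinal variables, and finds it to first order under weak Gaussian dependence. For $\xi$ with unrestricted levels, we obtain the exact worst case between any two values of $\tau$ in $[0,1)$. Mandel and Rodan (2026) show that standard notions of positive dependence do not make the independence value a lower bound for the probability of benefit, and they give a sufficient condition on the joint law. Our monotonicity theorem makes it a lower bound for $\xi$, within a family, under a condition on the observable margins. Neither paper counts sign changes or studies grids.

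Our analytic tools are classical. They come from the proof of the Müntz–Szász theorem (Rudin, 1987, Ch. 15), the theory of widths of analytic functions (Erokhin, 1968; Fisher and Micchelli, 1980), and exponentially clustered interpolation (Newman, 1964; Trefethen et al., 2021). The new step is to realize nearly extremal analytic functions as causal sensitivity curves.

## 2 Estimands and copula sensitivity curves

Let $A$ be a binary treatment, $X$ the covariates, and $Y(1),Y(0)\in\{0,\ldots,L-1\}$ the potential outcomes, of which $Y=Y(A)$ is observed. The estimand is
$$\xi=\mathrm{pr}\{Y(1)>Y(0)\}-\mathrm{pr}\{Y(1)<Y(0)\}.$$
Write $F_a(k\mid x)=\mathrm{pr}\{Y(a)\le k\mid X=x\}$. We use the assumptions of He and Li (2026).

**Assumption 1.** Given $X$, the treatment is independent of $\{Y(1),Y(0)\}$, and $0<\mathrm{pr}(A=1\mid X)<1$.

**Assumption 2.** For all $k,j$, $\ \mathrm{pr}\{Y(1)\le k,Y(0)\le j\mid X\}=C_\tau\{F_1(k\mid X),F_0(j\mid X)\}$.

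Here $C_\tau$ is either the Gaussian copula with correlation $\rho=\sin(\pi\tau/2)$ or the Gumbel copula with parameter $1/(1-\tau)$. Both give independence at $\tau=0$ and comonotonicity at $\tau=1$.

Put $u_k=F_1(k\mid x)$ and $v_k=F_0(k\mid x)$. Summing the cell probabilities gives the sensitivity curve $\xi(\tau)=E\{m_\xi(X;\tau)\}$, where
$$m_\xi(x;\tau)=v_{L-2}-u_{L-2}+\sum_{k=1}^{L-2}\{C_\tau(u_k,v_{k-1})-C_\tau(u_{k-1},v_k)\}.\tag{1}$$
The curve is constant when $L=2$. For the Gaussian family, the identity of Plackett (1954) reads
$$\frac{\partial}{\partial\tau}C_\tau\{\Phi(a),\Phi(b)\}=\frac14\exp\left\{-\frac{(a+b)^2}{4(1+\rho)}-\frac{(a-b)^2}{4(1-\rho)}\right\},\tag{2}$$
with value zero if $a$ or $b$ is infinite. Hence $|\xi'(\tau)|\le(L-2)/4$.

Let $\mathcal S_L$ be the set of Gaussian curves obtained from all laws of $X$ and all conditional margins on $L$ levels. Empty levels are allowed, so these sets increase with $L$. Let $\mathcal S_\infty$ be their union. Every such curve arises in a randomized trial. Each $\mathcal S_L$ is convex, because strata can be mixed, and symmetric about zero, because the arms can be exchanged.

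**Proposition 1 (Worst-case effect of misspecifying $\tau$).** *For the Gaussian family and $0\le\tau<\tau'<1$,*
$$\sup_{\xi\in\mathcal S_\infty}|\xi(\tau')-\xi(\tau)|=d_{\rm TV}(C_\tau,C_{\tau'})\le\frac12\log\frac{1-\tau}{1-\tau'},$$
*where $d_{\rm TV}$ is the largest difference between the probabilities that the two copulas assign to an event.*

All proofs are in the Supplementary Material. The constant $1/2$ cannot be reduced: if $Y(1)$ is uniform on $\{1,3\}$ and $Y(0)$ is uniform on $\{0,2\}$, then $\xi(\tau)=(1+\tau)/2$. At $\tau=0$, the general inequality of Loginov (2026, Theorem 3.2) gives $2d_{\rm TV}$ for this supremum, which is twice the exact value.

## 3 Monotonicity under ordinal regression

Consider the cumulative link model
$$F_a(k\mid x)=G\{\lambda_k(x)-a\delta(x)\},\qquad \lambda_0(x)\le\cdots\le\lambda_{L-2}(x),\tag{3}$$
where $G$ is a continuous, strictly increasing distribution function on the real line. The thresholds and the effect $\delta$ are arbitrary real functions of $x$. Logistic $G$ gives proportional odds, and $G=\Phi$ gives the probit model.

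**Theorem 1 (Monotone curves).** *Call a copula family monotone for $G$ if $m_\xi(x;\tau)$ is nonnegative and nondecreasing in $\tau\in[0,1]$ whenever (3) holds with $\delta(x)\ge0$, for every $L$.*

*(i) The Gaussian family is monotone for $G$ if and only if $(\Phi^{-1}\circ G)^2$ is convex. This holds whenever $G$ has a log-concave density.*

*(ii) The Gumbel family is monotone for logistic $G$.*

Part (i) covers the logit, probit, log-log and complementary log-log links. It excludes the Cauchy link, for which $(\Phi^{-1}\circ G)^2$ grows logarithmically. For a monotone family with $\delta(X)\ge0$ almost surely,
$$0\le\xi(0)\le\xi(\tau)\le\xi(1).$$
The inequalities reverse if $\delta(X)\le0$. Conditional independence therefore gives the effect of smallest magnitude, and two evaluations give the range of the curve.

**Remark 1.** He and Li suggest that the constant-$\tau$ curve reflects an average dependence when the true value is a function $\tau(X)$. In the setting just described this is exact. If $0\le\tau_1\le\tau(X)\le\tau_2\le1$, the true effect lies between $\xi(\tau_1)$ and $\xi(\tau_2)$, so it equals $\xi(\tau^*)$ for some $\tau^*\in[\tau_1,\tau_2]$. In general it fails. Mix the four-level example after Proposition 1 equally with its copy with the arms exchanged. The Gaussian curve is identically zero, but taking $\tau=1$ in the first stratum and $\tau=0$ in the second gives $\xi=1/4$.

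## 4 Sign reversals and grid design

### 4.1 Possible sign patterns

In this section the family is Gaussian. Our main examples are three-level probit models with two positive covariates:
$$G=\Phi,\qquad\lambda_0(X)=-X_1,\qquad\lambda_1(X)=X_2,\qquad\delta(X)=X_2-X_1.\tag{4}$$
Only the law of $X$ varies between examples. Every stratum has a monotone curve, but $\delta$ takes both signs.

**Theorem 2 (Sign patterns).** *(i) If $\xi\in\mathcal S_\infty$ is not identically zero, its zeros $\tau_j$ in $[0,1)$ satisfy $\sum_j(1-\tau_j)^2<\infty$.*

*(ii) Let $T\subset(0,1)$ satisfy $\sum_{\tau\in T}(1-\tau)^2<\infty$. For some law of $X$ in (4), the zero set of $\xi$ in $[0,1)$ is exactly $T$, and $\xi$ changes sign at every point of $T$.*

For example, a treatment can switch between net benefit and net harm at each of $\tau=1/2,2/3,3/4,\ldots$. Also, for any finite grid in $[0,1)$, some curve is positive at every grid point and negative somewhere between every two neighbouring points.

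**Remark 2.** Covariates are essential for this behaviour at $L=3$. Without them, (1) and (2) show that $\xi'$ has the sign of an affine function of $\rho$, so $\xi$ changes sign at most twice. The same limit applies at $L=3$ to the unconditional Gaussian copula model that He and Li use as a further check.

### 4.2 The number of reversals and the size of a grid

Theorem 2 says nothing about the size of the reversals. For a range $[0,\bar\tau]$ and a tolerance $\epsilon>0$, define two quantities.

- $N_L(\epsilon,\bar\tau)$ is the largest $N$ for which some $\xi\in\mathcal S_L$ alternates in sign, with $|\xi|\ge\epsilon$, at $N+1$ increasing points of $[0,\bar\tau]$.
- $M_L(\epsilon,\bar\tau)$ is the smallest size of a grid in $[0,\bar\tau]$ such that any two curves in $\mathcal S_L$ that agree on the grid differ by at most $\epsilon$ on $[0,\bar\tau]$.

Let $\mathcal K(r)=\int_0^{\pi/2}(1-r^2\sin^2 s)^{-1/2}ds$, and let $\mu(r)=\pi\mathcal K\{(1-r^2)^{1/2}\}/\{2\mathcal K(r)\}$ be the Grötzsch modulus.

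**Theorem 3 (Sharp counts).** *The following hold as $\epsilon\to0$, with $L$ and $\bar\tau$ fixed.*

*(i) If $0<\bar\tau<1$ and $3\le L\le\infty$, then*
$$N_L(\epsilon,\bar\tau)\sim M_L(\epsilon,\bar\tau)\sim\frac{\log(1/\epsilon)}{\mu(\bar r)},\qquad \bar r=\tan\left(\frac\pi4\sin\frac{\pi\bar\tau}2\right).$$

*(ii) If $3\le L<\infty$, then*
$$N_L(\epsilon,1)\sim M_L(\epsilon,1)\sim\frac2{\pi^2}\log^2\frac1\epsilon.$$
*Both lower bounds are attained within model (4).*

*(iii) With unrestricted levels, $N_\infty(\epsilon,1)\sim1/(2\epsilon)$. Moreover $M_\infty(\epsilon,1)=\infty$ for every $\epsilon<1$.*

The lower bounds on $M_L$ use curves that vanish on the grid. They therefore also hold when grid points are chosen adaptively, by applying them to the points chosen in response to the zero curve. Reversals can be large on a fine outcome scale: the proof of (iii) gives $N$ reversals of any size below $1/(2N+1)$.

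The grid that attains (ii) is explicit and clusters exponentially at $\tau=1$. Equal spacing does much worse.

**Proposition 2 (Equal spacing).** *There is an absolute constant $c>0$ with the following property. For every $n\ge1$, some curve from (4) vanishes at $0,1/n,\ldots,1$ and is at least $c/n$ at $\tau=1-1/(2n)$.*

Together with $|\xi'|\le(L-2)/4$, this shows that for fixed $L\ge3$ an equally spaced grid on $[0,1]$ needs exactly order $1/\epsilon$ points.

**Remark 3.** The margins in our examples are not required to stay uniformly away from zero and one. Theorems 2 and 3 do not cover the Gumbel family, and Theorem 3 does not cover $L$ growing as $\epsilon\to0$.

## 5 Implications for the only-child study

He and Li analyse five-level psychological outcomes using proportional odds models with one treatment coefficient in each subgroup. By Theorem 1, the plug-in Gaussian and Gumbel curves from such a fit never cross zero, whatever the data. Their magnitudes are nondecreasing in $\tau$ and their endpoints coincide. The one-step estimator adds an augmentation term that the theorem does not constrain, so any crossing or turning point in the estimated curve comes from that term. Constancy of sign is thus implied by the working model. Checking that model, particularly for effects that change sign with the covariates, is more informative than refining the grid.

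Without the model, Theorem 3 describes the worst case. On the range $[0,0.9]$ used in their supplementary simulations, $\mu(\bar r)\approx0.819$. Asymptotically, the largest possible amplitude then shrinks by a factor of about $2.27$ per reversal, and an optimal grid has about $1.22\log(1/\epsilon)$ points, whatever the number of levels.

# Supplementary Material

## A. Auxiliary results

For the Gaussian family we use the equivalent parameters
$$\alpha=\frac{\pi(1-\tau)}4,\qquad\rho=\cos2\alpha,\qquad z=\frac2{1-\rho}=\frac1{\sin^2\alpha},\qquad t=z-1=\frac{1+\rho}{1-\rho}.$$
Thus $dz/d\tau=(\pi/2)z(z-1)^{1/2}$. The range $0\le\tau<1$ corresponds to $z\ge2$, and the disc $|\rho|<1$ corresponds to $\operatorname{Re}t>0$. Given $X$, each $Y(a)$ is a nondecreasing function of $Z_a$, where $(Z_1,Z_0)$ has the standard bivariate normal density $\varphi_\rho$. The variables $S=(Z_1+Z_0)/2$ and $D=(Z_1-Z_0)/2$ are independent, with standard deviations $\cos\alpha$ and $\sin\alpha$.

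**Lemma S1 (Analytic continuation).** *(a) Every $\xi\in\mathcal S_\infty$ extends analytically in $\rho$ to the strip $\Sigma=\{|\operatorname{Re}\rho|<1\}$. The extensions are bounded on compact subsets, uniformly over $\mathcal S_\infty$.*

*(b) If $\xi\in\mathcal S_L$ with $L<\infty$ has the value $\xi_1$ at $\tau=1$, then $|\xi-\xi_1|\le L|t|^{-1/2}$ on $|\rho|<1$. Consequently $\tilde\xi=\xi/(|\xi_1|+Lt^{-1/2})$ is analytic there, with $|\tilde\xi|\le\sqrt2$.*

*Proof.* (a) We have $\xi=\int w\varphi_\rho$ for a function $w$ with $|w|\le1$ that does not depend on $\rho$. On $\Sigma$, both $1/(1+\rho)$ and $1/(1-\rho)$ have positive real part. Hence $\varphi_\rho$ is analytic in $\rho$ and has an integrable majorant on each compact subset.

(b) The right side of (2) has modulus at most $1/4$ on $\Sigma$. By (1) and analytic continuation,
$$\left|\frac{d\xi}{dt}\right|\le\frac{L-2}{\pi|t|^{1/2}|1+t|}\le\frac L\pi|t|^{-3/2}\qquad(\operatorname{Re}t>0).$$
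Integration over large circular arcs shows that $\xi\to\xi_1$ along every ray. Integration along the ray from $t$ to infinity gives the first bound. The second follows from $\operatorname{Re}t^{-1/2}\ge|t|^{-1/2}/\sqrt2$. ∎

For a function $g$, put $\Psi_g(z)=z\{g(z)/2+(z-1)g'(z)\}$. Then
$$\frac d{d\tau}\{(z-1)^{1/2}g(z)\}=\frac\pi2\Psi_g(z).\tag{S1}$$

**Lemma S2 (Realization).** *Let $g$ be real and continuously differentiable on $[1,\infty)$, with $z^{1/2}g(z)\to0$ as $z\to\infty$. Suppose that $\Psi_g(z)=\int_0^\infty e^{-yz}\nu(y)\,dy$, where $\nu$ is real, $\int\nu=0$ and $\|\nu\|_1\le1/\pi$. Then $(z-1)^{1/2}g(z)$ is the curve of (4) for some law of $X$.*

*Proof.* With probability $\pi\|\nu\|_1$, draw $X_1^2/2$ and $X_2^2/2$ independently from the densities $2\nu_+/\|\nu\|_1$ and $2\nu_-/\|\nu\|_1$. Otherwise set $X_1=X_2=1$.

For $x>0$ and $-1\le\tau\le1$, let $c_x(\tau)=C_\tau\{\Phi(x),\Phi(-x)\}$. Then $c_x(-1)=0$ and $c_x(1)=\Phi(-x)$, and (2) gives $c_x'(\tau)=e^{-x^2z/2}/4$. Put $J(\tau)=E\{c_{X_1}(\tau)-c_{X_2}(\tau)\}$. The probit thresholds in (4) are $(-X_2,X_1)$ under treatment and $(-X_1,X_2)$ under control, so (1) gives $\xi(\tau)=J(\tau)+J(1)$.

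By construction $J'=(\pi/2)\Psi_g$ and $J(-1)=0$. Since $\tau=-1$ corresponds to $z=1$, (S1) yields $J=(z-1)^{1/2}g(z)$. In particular $J(1)=0$. ∎

For $0<\gamma\le1/4$, let $V_\gamma=\{z\ne0:|\arg z|<\pi/2+2\gamma\}$. On this sector,
$$\cos(\tfrac12\arg z)\ge\tfrac12,\qquad|1+z|\ge\tfrac12(1+|z|).\tag{S2}$$

**Lemma S3 (Realization with control of size).** *There is an absolute constant $c>0$ with the following property. Let $0<r_1\le r_2$ and $\omega(r)=\min(r/r_1,1,r_2/r)$. Let $q$ be analytic on $V_\gamma$ and real on the positive axis, with $|q(z)|\le\omega(|z|)$. Then*
$$\frac{c\gamma^2}{1+\log(r_2/r_1)}\,\frac{(z-1)^{1/2}}{z+1}\,q(z)\tag{S3}$$
*is the curve of (4) for some law of $X$.*

*Proof.* Put $g=q/(1+z)$. If $|\arg z|\le\pi/2+\gamma$, the disc of radius $\gamma|z|/2$ about $z$ lies in $V_\gamma$. By (S2) and Cauchy's estimate, with $r=|z|$ and absolute implied constants,
$$|g(z)|\lesssim\frac{\omega(r)}{1+r},\qquad|g'(z)|\lesssim\frac{\omega(r)}{\gamma r(1+r)},\qquad|\Psi_g(z)|\lesssim\frac{\omega(r)}\gamma.$$
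Define $\nu(y)=(2\pi i)^{-1}\int\Psi_g(u)e^{yu}du$ along the two rays $\arg u=\pm(\pi/2+\gamma)$, oriented upwards. This function is real by symmetry. On the rays $|e^{yu}|=e^{-y|u|\sin\gamma}$, so
$$\|\nu\|_1\lesssim\gamma^{-2}\int_0^\infty\omega(r)\frac{dr}r=\gamma^{-2}\{2+\log(r_2/r_1)\}.$$
The function $\Psi_g$ tends to zero at the origin and at infinity between the rays. Fubini's theorem and Cauchy's formula therefore give, for $z>0$,
$$\int_0^\infty e^{-yz}\nu(y)\,dy=\frac1{2\pi i}\int\frac{\Psi_g(u)}{z-u}\,du=\Psi_g(z).$$
Letting $z\downarrow0$ gives $\int\nu=0$. Rescale $g$ and apply Lemma S2. ∎

We use Lemma S3 with the bound $(z-1)^{1/2}/(z+1)\ge z^{-1/2}/3$ for $z\ge2$.

Next let $\Lambda(x)=-\log|\tanh(x/2)|$. This function is positive and decreases in $|x|$. Its expansion $2\sum_{k\text{ odd}}e^{-k|x|}/k$ gives $\int_{\mathbb R}\Lambda=\pi^2/2$. For real $x_1,\ldots,x_n$, define
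$$B(s)=\prod_{j=1}^n\frac{s-e^{x_j}}{s+e^{x_j}},\qquad\text{so that}\qquad\log|B(e^x)|=-\sum_j\Lambda(x-x_j).\tag{S4}$$

**Lemma S4 (A clustered grid).** *As $\eta\to0$, there are $n\sim(2/\pi^2)\log^2(1/\eta)$ distinct nodes $x_j\ge0$ such that $t^{-1/2}|B(t)|\le\eta$ for all $t\ge1$.*

*Proof.* Put $b=2\log(1/\eta)$. It suffices to obtain $\sum_j\Lambda(x-x_j)\ge(b-x)/2$ for $0\le x\le b$. Let $R=\lceil b^{1/2}\rceil$ and $I=\int_{1/R}^R\Lambda$, so that $I\to\pi^2/4$.

For each integer $0\le i\le b+R$, divide $[i,i+1]$ into $R+\lceil(b+R-i)/(4I)\rceil$ equal parts, using twice as many parts when $i\le2R$. Take all endpoints as nodes. Their number is $b^2/(8I)+O(bR)\sim b^2/(2\pi^2)$, as required.

Fix $x\in[0,b]$ and put $d=R+\lceil(b-x)/(4I)\rceil$. If $x\ge R$, the $k$th node on either side of $x$ lies within $k/d$ of $x$, for $k\le dR$. Hence
$$\sum_j\Lambda(x-x_j)\ge2\sum_{k=1}^{dR}\Lambda(k/d)\ge2dI\ge(b-x)/2.$$
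If $x<R$, the nodes to the right alone give $2dI$, because the subdivision there is doubled. ∎

## B. Proofs of the main results

### Proof of Proposition 1

Let $\Delta=\varphi_{\rho'}-\varphi_\rho$ and $d=d_{\rm TV}(C_\tau,C_{\tau'})$. Comparison of the log densities shows that $\Delta<0$ exactly when
$$|z_1-z_0|>\{c_1(z_1+z_0)^2+c_2\}^{1/2},\qquad c_1=\frac{(1-\rho)(1-\rho')}{(1+\rho)(1+\rho')}<1,$$
for a constant $c_2>0$. The right side has Lipschitz constant below one as a function of $z_1+z_0$. The negative set is therefore the union of $\{z_1>h(z_0)\}$, with $h$ continuous and increasing, and its mirror image in the diagonal. By symmetry, $\Delta$ integrates to $-d/2$ over each part.

For fixed $z_0$, the function $\Delta$ has sign pattern $-,+,-$ in $z_1$ and integral zero. Its integral over an upper half-line thus lies between its integral over the right negative part and minus its integral over the left negative part. Given $X$, the sections of $\{Y(1)>Y(0)\}$ and of $\{Y(1)\ge Y(0)\}$ are upper half-lines. Each of the two probabilities consequently changes by at most $d/2$. Their sum is $1+\xi$, so $|\xi(\tau')-\xi(\tau)|\le d$.

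For the reverse inequality, discretize $Z_1$ and $h(Z_0)$ with common thresholds that become dense in the real line. By dominated convergence, the change in $\xi$ tends to $\int\operatorname{sign}\{z_1-h(z_0)\}\Delta=-d$.

It remains to bound $d$. The score of $(S,D)$ for $\alpha$ is $(W_1-W_2\tan^2\alpha)\cot\alpha$, where $W_1,W_2$ are independent copies of $\chi^2_1-1$. We have $E|W_1|=4(2\pi e)^{-1/2}<1$ and $E|W_1-W_2|=4/\pi$. Put $\beta=4/\pi-1$. Convexity gives
$$E|W_1-W_2\tan^2\alpha|\le1+\beta\tan^2\alpha\qquad(0<\alpha\le\pi/4).$$
The function $s/(1+\beta s^2)-\arctan s$ vanishes at $0$ and $1$. Its derivative has the sign of $1-3\beta-(\beta+\beta^2)s^2$, which decreases, so the function is nonnegative on $[0,1]$. Taking $s=\tan\alpha$ shows that the mean absolute score is at most $1/\alpha$. Hence $d\le\frac12\int_{\alpha'}^{\alpha}da/a$, which is the stated bound. ∎

### Proof of Theorem 1

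Both families are symmetric, so $m_\xi=0$ when $\delta=0$. Increasing $\delta$ can only increase $Y(1)$, which gives $m_\xi\ge0$.

Let $K_\tau(s,s')=\partial C_\tau\{G(s),G(s')\}/\partial\tau$. By (1),
$$\frac{\partial m_\xi}{\partial\tau}=\sum_{k=1}^{L-2}\{K_\tau(\lambda_k-\delta,\lambda_{k-1})-K_\tau(\lambda_{k-1}-\delta,\lambda_k)\}.\tag{S5}$$
In each summand the two pairs of arguments have the same sum. Their absolute differences are $|\lambda_k-\lambda_{k-1}-\delta|$ and $\lambda_k-\lambda_{k-1}+\delta$. It thus suffices that the symmetric function $K_\tau$ be Schur-concave, meaning that it does not increase when its arguments are spread apart with their sum fixed. Continuity then covers $\tau=1$.

*Part (i).* Put $h=\Phi^{-1}\circ G$. By (2), $K_\tau$ is a decreasing function of
$$(1-\rho)\{h(s)^2+h(s')^2\}+\rho\{h(s)-h(s')\}^2.$$
Spreading cannot decrease the second term, because $h$ increases. It cannot decrease the first if $h^2$ is convex. This proves sufficiency.

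For necessity, take $L=3$, $\lambda_0=s$ and $\lambda_1=s+\delta$. Nonnegativity of (S5) at $\tau=0$ gives $2h(s)^2\le h(s-\delta)^2+h(s+\delta)^2$ for all $s$ and $\delta>0$. Since $h^2$ is continuous, it is convex.

Suppose now that $G'$ is log-concave. Then $G'/(1-G)$ is nondecreasing and $G'/G$ is nonincreasing (Bagnoli and Bergstrom, 2005). The function
$$Q(y)=\frac{y\{1-\Phi(y)\}}{\Phi'(y)}=\int_0^\infty\exp\{-v-v^2/(2y^2)\}\,dv$$
increases on $y>0$. The derivative of $h^2$ equals $2Q(h)G'/(1-G)$ where $h>0$, and $-2Q(-h)G'/G$ where $h<0$. It is therefore nondecreasing, and $h^2$ is convex.

*Part (ii).* Put $\theta=1/(1-\tau)\ge1$, $y=-\log G(s)$ and $\tilde y=-\log G(s')$. Let $R=(y^\theta+\tilde y^\theta)^{1/\theta}$ and $p=(y/R)^\theta$, so that $C_\tau=e^{-R}$. Differentiation gives $\partial\log R/\partial\tau=-H(p)$, where $H(p)=-p\log p-(1-p)\log(1-p)$. Therefore
$$K_\tau=Re^{-R}H(p)=e^{-R}\cdot(y\tilde y)^{1/2}\cdot H(p)\{p(1-p)\}^{-1/(2\theta)}.$$
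We check that spreading increases none of the three factors.

First, $y=\log(1+e^{-s})$ is convex in $s$. Thus $R$ is convex and symmetric in $(s,s')$, and does not decrease under spreading.

Second, $y$ is log-concave in $s$, since the inequality $yy''\le(y')^2$ reduces to $\log(1+e^{-s})\le e^{-s}$. Thus $y\tilde y$ does not increase.

Third, spreading moves $p$ away from $1/2$. The derivative of $H(p)\{p(1-p)\}^{-1/2}$ has the sign of $-p\log p+(1-p)\log(1-p)$. On $[0,1/2]$ this expression is concave and vanishes at both ends, so it is nonnegative. Multiplying by $\{p(1-p)\}^{(1-1/\theta)/2}$ shows that the third factor increases on $(0,1/2]$. It is symmetric about $1/2$, which completes the proof. ∎

### Proof of Theorem 2

*Part (i).* The zeros $\rho_j$ of a nonzero bounded analytic function on the unit disc satisfy $\sum_j(1-|\rho_j|)<\infty$ (Rudin, 1987, Ch. 15). Apply this to $\tilde\xi$ from Lemma S1(b), and use $1-\rho=2\sin^2\alpha\ge(1-\tau)^2/2$.

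*Part (ii).* The values $z_j$ corresponding to $T$ satisfy $\sum_j1/z_j<\infty$. Hence
$$g(z)=(z+3)^{-4}\prod_j\frac{z_j-z}{z_j+z+4}$$
converges locally uniformly on $\operatorname{Re}z>-2$. Each factor of the product has modulus at most one there. The zeros of $g$ are the $z_j$, and they are simple.

Cauchy's estimate gives $\Psi_g(z)=O(|z+3|^{-2})$ on $\operatorname{Re}z\ge-1$. Thus
$$\nu(y)=\frac1{2\pi i}\int_{-1-i\infty}^{-1+i\infty}\Psi_g(u)e^{yu}\,du$$
is real and $O(e^{-y})$. By Fubini's theorem and Cauchy's formula, its Laplace transform is $\Psi_g$ on $[0,\infty)$. In particular $\int\nu=\Psi_g(0)=0$. Apply Lemma S2 to a small positive multiple of $g$. ∎

### Proof of Theorem 3

Write $\ell=\log(1/\epsilon)$. By convexity and symmetry of $\mathcal S_L$, a grid meets the requirement defining $M_L$ exactly when every curve that vanishes on it is bounded by $\epsilon/2$ on $[0,\bar\tau]$.

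**Part (i).** Put $\bar\rho=\sin(\pi\bar\tau/2)$ and $\bar\mu=\mu(\bar r)$. Let $\mathcal E(v)$ be the open ellipse with foci $\pm1$ whose semi-axes sum to $e^v$. We use three standard facts.

1. The unit disc slit along $[0,r]$ is conformally equivalent to an annulus with radius ratio $e^{\mu(r)}$, and $\mu$ is continuous and strictly decreasing (Lehto and Virtanen, 1973, Ch. II).
2. If a function is analytic and bounded by $K$ on $\mathcal E(v)$, its polynomial interpolant at the $n+1$ Chebyshev points has error at most $4Ke^{-nv}/(e^v-1)$ on $[-1,1]$ (Trefethen, 2013, Theorem 8.2).
3. A polynomial of degree at most $n$ that is bounded by one on $[-1,1]$ is bounded by $e^{nv}$ on $\mathcal E(v)$. This is Bernstein's inequality.

The ellipse $\mathcal E(v)$ slit along $[-1,1]$ is the image of $1<|s|<e^v$ under $(s+1/s)/2$. By fact 1, the Riemann map from $\mathcal E\{\mu(r)\}$ to the disc that sends $-1$ to $0$ with positive derivative takes $[-1,1]$ onto $[0,r]$. Also, $\tan(\pi\rho/4)$ maps $\Sigma$ conformally onto the disc. Composition gives a conformal map $\zeta:\Sigma\to\mathcal E(\bar\mu)$ that is real on the real axis and takes $[0,\bar\rho]$ onto $[-1,1]$.

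*Upper bounds.* Fix $0<v<\bar\mu$. By Lemma S1(a), the functions $\xi\circ\zeta^{-1}$ are uniformly bounded on $\mathcal E(v)$. By fact 2, their interpolants of some degree $n=\ell/v+O(1)$ have error below $\epsilon/2$. Hence $M_L\le n+1$. The interpolant has the sign of $\xi$ wherever $|\xi|\ge\epsilon$, so $N_L\le n$. Let $v\uparrow\bar\mu$.

*Lower bounds.* For $0<\gamma\le1$ put
$$\Sigma_\gamma=\{\rho:|\operatorname{Re}\rho|<1+\gamma(1+|\operatorname{Im}\rho|)\}.$$
This domain is simply connected and symmetric about the real axis. As above, there is a conformal map $\zeta_\gamma:\Sigma_\gamma\to\mathcal E(\mu_\gamma)$, real on the real axis, that takes $[0,\bar\rho]$ onto $[-1,1]$. As $\gamma\downarrow0$ the domains have kernel $\Sigma$. Their normalized Riemann maps therefore converge locally uniformly, by Carathéodory's theorem (Pommerenke, 1992, §1.4), and $\mu_\gamma\to\bar\mu$.

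Let $P$ be a real polynomial of degree at most $n$ with $\max_{[-1,1]}|P|=1$. Define
$$g=\frac{P\circ\zeta_\gamma}{(3-\rho)^3},\qquad f=(1-\rho^2)^{1/2}g,\qquad\Psi=\frac{df}{d\tau}=\frac\pi2\{(1-\rho^2)g'-\rho g\}.$$
The last expression is analytic on $\Sigma_\gamma$. In the rest of this part, implied constants depend only on $\gamma$ and $\bar\tau$. Fact 3 and Cauchy's estimate give $|\Psi(u)|\lesssim e^{n\mu_\gamma}/(1+|u|)$ on the closure of $\Sigma_{\gamma/2}$. Consequently
$$\Psi(\rho)=\frac1{2\pi i}\int_{\partial\Sigma_{\gamma/2}}\frac{\Psi(u)}{u-\rho}\,du\qquad(-1<\rho<1).$$
For $u$ on the right boundary, $p=1/(u-1)$ satisfies $|p|\lesssim\operatorname{Re}p$ and $|p|\lesssim1/(1+|u|)$. Moreover
$$\frac1{u-\rho}=p-p^2\int_0^\infty e^{-py}e^{-y/(1-\rho)}\,dy.$$
This is an integral of $e^{-y/(1-\rho)}$ against a complex measure on $[0,\infty)$ of total variation $\lesssim1/(1+|u|)$. The left boundary is treated in the same way, with $-\rho$ in place of $\rho$. Integrating over $u$ and taking real parts gives
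$$\Psi(\rho)=\int e^{-y/(1-\rho)}\nu_1(dy)+\int e^{-y/(1+\rho)}\nu_2(dy),\qquad W:=\|\nu_1\|+\|\nu_2\|\lesssim e^{n\mu_\gamma}.$$

Now take the three-level stratum with
$$F_1(0)=0,\qquad F_1(1)=\Phi(y^{1/2}),\qquad F_0(0)=\Phi(\mp y^{1/2}),\qquad F_0(1)=1.$$
By (1) and (2), its curve has derivative $e^{-y/(1\mp\rho)}/4$. Thus $f$ is a signed mixture of such curves, of total weight $4W$, plus a constant. The constant is at most $4W$ in magnitude, because $f=0$ at $\tau=1$ and curves are bounded by one. The constants $0$ and $\pm1$ belong to $\mathcal S_3$, and negative weights are obtained by exchanging the arms. Hence $f/(8W)\in\mathcal S_3$.

On $[0,\bar\rho]$ this curve equals $P\circ\zeta_\gamma$ times a positive factor $\gtrsim e^{-n\mu_\gamma}$. The factor exceeds $\epsilon$ for all $n\le\ell/\mu_\gamma-O(1)$. Taking the Chebyshev polynomial of degree $n$ for $P$ gives $N_3\ge n$. Taking $P$ to vanish at the images of any $n$ grid points gives $M_3>n$. Let $\gamma\downarrow0$, and use $\mathcal S_3\subset\mathcal S_L$.

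**Part (ii).** *Upper bounds.* Take the $n$ nodes of Lemma S4 with $\eta=\epsilon/(5L)$, so that $n\sim2\ell^2/\pi^2$. As a function of $\rho$, the product $B(t)$ is analytic on the disc, has $n$ zeros there, and tends uniformly to one in modulus at the boundary.

Suppose that $\xi$ vanishes at $\tau=1$ and at the points $t=e^{x_j}$. By Lemma S1(b) and the maximum principle, $|t^{1/2}\xi|\le L|B(t)|$. Thus $|\xi|\le L\eta<\epsilon/2$ on $[0,1]$, and $M_L\le n+1$.

Now suppose that $\xi$ alternates, with $|\xi|\ge\epsilon$, at $N+1$ points. Apply Rouché's theorem on circles close to $|\rho|=1$. Since $|\tilde\xi|\le\sqrt2$, the function $\tilde\xi-2B$ has exactly $n$ zeros in the disc. Each of the first $N$ points has a zero of $\xi$ to its right, so Lemma S1(b) gives $|\xi_1|\le Lt^{-1/2}$ at these points. There,
$$|\tilde\xi|\ge\frac{\epsilon t^{1/2}}{2L}>2\eta t^{1/2}\ge2|B(t)|.$$
Hence $\tilde\xi-2B$ alternates in sign at $N$ points, and $N\le n+1$.

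*Lower bound on $N_L$.* For $R>2$ put $\chi(z)=z/\{4(1+z)(1+z/R)\}$. By (S2), $|\chi(z)|\le\min(|z|,1,R/|z|)$ on $V_\gamma$. Also $\chi\ge1/12$ on $[2,R]$.

Fix $0<\gamma\le1/4$ and set
$$R=\epsilon^{-2}\ell^{-4},\qquad\kappa=\frac1{2\pi+8\gamma},\qquad u=\log\frac zR,\qquad q(z)=\chi(z)\frac{\sin(\kappa u^2)}{4\cosh(u/2)}.$$
Write $u=x+iy$. On $V_\gamma$,
$$|\sin(\kappa u^2)|\le e^{2\kappa|xy|}\le e^{|x|/2},\qquad|\cosh(u/2)|\ge\cosh(x/2)\cos(y/2)\ge e^{|x|/2}/4.$$
Thus $|q|\le|\chi|$, and Lemma S3 applies with $r_1=1$ and $r_2=R$.

On $[2,R]$ we have $\cosh(u/2)\le(R/z)^{1/2}$. The curve (S3) there equals $\sin(\kappa u^2)$ times a positive factor $\gtrsim\gamma^2R^{-1/2}/(1+\log R)$. This factor exceeds $\epsilon$ for small $\epsilon$. Over the same interval, $\kappa u^2$ decreases from $\kappa\log^2(R/2)$ to zero. Hence
$$N_3\ge\frac\kappa\pi\log^2(R/2)-2\sim\frac{4\kappa}\pi\ell^2.$$
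Letting $\gamma\downarrow0$ gives the constant $2/\pi^2$.

*Lower bound on $M_L$.* Take any grid of at most $n$ points, where $n\ge4$. Form $B(z)$ as in (S4), with zeros at the $z$-values of the grid points below $\tau=1$. Put $\gamma=1/n$. On $V_\gamma$ each factor of $B$ has modulus at most $\tan(\pi/4+\gamma)\le e^{3\gamma}$, so $|B|\le e^3$.

Let $b=\pi(2n)^{1/2}$ and $R=2e^b$. Apply Lemma S3 to $q=e^{-3}\chi B$, with $r_1=1$ and $r_2=R$. The resulting curve vanishes on the whole grid, including $\tau=1$. By (S4), the average of $\log\{(z/2)^{-1/2}|B(z)|\}$ over $\log(z/2)\in[0,b]$ is at least
$$-\frac b4-\frac{n\pi^2}{2b}=-\pi(n/2)^{1/2}.$$
The maximum modulus of the curve is therefore $\gtrsim n^{-5/2}\exp\{-\pi(n/2)^{1/2}\}$. For this to be at most $\epsilon/2$, we need $n\ge\{2/\pi^2-o(1)\}\ell^2$.

**Part (iii).** *Lower bounds.* Take a probit stratum with effect $\delta>0$ and let its thresholds become dense. Its curve converges pointwise to
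$$s_\delta(\alpha)=2\Phi\{\delta/(2\sin\alpha)\}-1,\qquad s_\delta(0)=1.$$
Put $\delta_j=R^{1-2j}$ and $\alpha_i=R^{-2i}/2$. As $R\to\infty$, $s_{\delta_j}(\alpha_i)$ tends to one if $j\le i$, and to zero otherwise. Hence, for $i=0,\ldots,N$,
$$\frac1{2N+1}\Big\{s_{\delta_0}(\alpha_i)+2\sum_{j=1}^N(-1)^js_{\delta_j}(\alpha_i)\Big\}\longrightarrow\frac{(-1)^i}{2N+1}.$$
The absolute weights sum to one, so $N_\infty(\epsilon,1)\ge N$ whenever $\epsilon<1/(2N+1)$.

Next fix a finite grid. As $\delta\downarrow0$, the function $(s_\delta-s_{\delta^3})/2$ tends to zero on the grid, while its value at $\alpha=\delta^2$ tends to $1/2$. There are thus curves $f_k\in\mathcal S_\infty$ whose grid values tend to zero, with $\liminf_k\max f_k\ge1/2$.

The vectors of grid values of $\mathcal S_\infty$ form a symmetric convex set, which contains a neighbourhood of zero in its linear span. So $f_k=\beta_kg_k$ on the grid, for some $g_k\in\mathcal S_\infty$ and positive $\beta_k\to0$. The curves $(f_k-\beta_kg_k)/(1+\beta_k)$ vanish on the grid. If $\epsilon<1$, their maxima eventually exceed $\epsilon/2$. Hence $M_\infty(\epsilon,1)=\infty$.

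*Upper bound.* Fix $0<\alpha_0<\pi/4$. Given $X=x$ and $S=s$, the sign of $Y(1)-Y(0)$ is nondecreasing in $D$. It is almost surely the average of $\operatorname{sign}(D-d_1)$ and $\operatorname{sign}(D-d_2)$, for some $d_1,d_2\in[-\infty,\infty]$ that do not depend on $\alpha$. Its conditional mean $w(s,\alpha)$ is the average of the functions $2\Phi(-d_i/\sin\alpha)-1$. Each is monotone in $\alpha$ and of constant sign, so $\int|\partial_\alpha w|\,d\alpha\le1$.

For $\alpha\le\alpha_0$, the density of $S$ is at most $\Phi'(s)/\cos\alpha_0$, and its $\alpha$-derivative has $L^1$ norm at most $\tan\alpha$. The total variation of $m_\xi(x;\cdot)$, and hence of $\xi$, over $0\le\alpha\le\alpha_0$ is therefore at most
$$v_0=1/\cos\alpha_0-\log\cos\alpha_0.$$
This range contains at most $v_0/(2\epsilon)$ reversals.

On $[\alpha_0,\pi/4]$, Lemma S1(a) bounds $|d^2\xi/d\alpha^2|$ by a constant $K$ that depends only on $\alpha_0$. If three consecutive alternation points span a length $b$, the error bound for linear interpolation gives $2\epsilon\le Kb^2/8$. This range thus contains $O(\epsilon^{-1/2})$ reversals. It follows that $\limsup_{\epsilon\to0}2\epsilon N_\infty(\epsilon,1)\le v_0$, and $v_0\to1$ as $\alpha_0\downarrow0$. ∎

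### Proof of Proposition 2

The function $\sin^2(4n\alpha)$ is a polynomial in $\sin^2\alpha=1/z$. Hence
$$q(z)=\tfrac1{16}\sin^2(4n\alpha)\exp(-24nz^{-1/2})$$
is analytic on $V_{1/4}$. Put $v=n|z|^{-1/2}$. For complex $\alpha$, we have $|\sin(4n\alpha)|\le4n|\sin\alpha|e^{4n|\operatorname{Im}\alpha|}$ and $|\operatorname{Im}\alpha|\le|\sin\alpha|$. Thus $|\sin(4n\alpha)|\le4ve^{4v}$. By (S2),
$$|q(z)|\le v^2e^{-4v}\le\min(v^2,v^{-2}).$$
Lemma S3 applies with $\gamma=1/4$ and $r_1=r_2=n^2$. The resulting curve vanishes at every $\tau=j/n$. At $\tau=1-1/(2n)$ we have $\alpha=\pi/(8n)$, so $q\ge e^{-3\pi}/16$ and $z^{-1/2}\ge1/(4n)$. The value of (S3) there is at least an absolute constant times $1/n$. ∎

## References

Bagnoli, M. and Bergstrom, T. (2005). Log-concave probability and its applications. *Economic Theory* 26, 445–469.

Dey, R. and Dasgupta, T. (2026). Is the treatment beneficial? Causal inference with ordinal outcomes: a Bayesian solution. arXiv:2607.23372.

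Erokhin, V. D. (1968). Best linear approximations of functions analytically continuable from a given continuum into a given region. *Russian Mathematical Surveys* 23, 93–135.

Fisher, S. D. and Micchelli, C. A. (1980). The $n$-width of sets of analytic functions. *Duke Mathematical Journal* 47, 789–801.

Hand, D. J. (1992). On comparing two treatments. *The American Statistician* 46, 190–192.

He, P. and Li, F. (2026). Causal inference with ordinal outcomes: copula-based identification, estimation and sensitivity analysis. arXiv:2605.11415.

Huang, E. J., Fang, E. X., Hanley, D. F. and Rosenblum, M. (2017). Inequality in treatment benefits: can we determine if a new treatment benefits the many or the few? *Biostatistics* 18, 308–324.

Lehto, O. and Virtanen, K. I. (1973). *Quasiconformal Mappings in the Plane*. Springer.

Loginov, K. V. (2026). Worst-case bias of the independence assumption for functions of two ordinal variables. arXiv:2611.24439.

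Lu, J., Ding, P. and Dasgupta, T. (2018). Treatment effects on ordinal outcomes: causal estimands and sharp bounds. *Journal of Educational and Behavioral Statistics* 43, 540–567.

Lu, J., Zhang, Y. and Ding, P. (2020). Sharp bounds on the relative treatment effect for ordinal outcomes. *Biometrics* 76, 664–669.

Mandel, M. and Rodan, D. (2026). Bounding causal effects for ordinal outcomes under positive dependence. arXiv:2606.15754.

Newman, D. J. (1964). Rational approximation to $|x|$. *Michigan Mathematical Journal* 11, 11–14.

Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. *Biometrika* 41, 351–360.

Pommerenke, C. (1992). *Boundary Behaviour of Conformal Maps*. Springer.

Rudin, W. (1987). *Real and Complex Analysis*, 3rd edn. McGraw-Hill.

Trefethen, L. N. (2013). *Approximation Theory and Approximation Practice*. SIAM.

Trefethen, L. N., Nakatsukasa, Y. and Weideman, J. A. C. (2021). Exponential node clustering at singularities for rational approximation, quadrature, and PDEs. *Numerische Mathematik* 147, 227–254.
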